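# Tight Semidefinite Relaxation Bounds for Beamformed Alamouti Relaying with Hard Energy-Harvesting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, So, Pan and Ma analyzed the semidefinite relaxation (SDR) of max-min-fair beamformed Alamouti (BFA) relaying under upper bounds on power. We determine how far their guarantees extend when lower bounds on harvested energy are added. There are $M$ users and $q$ constraints, including at least one of each kind. The constraints have arbitrary positive semidefinite matrices and must hold exactly.

For single-group multicasting, the worst-case ratio of the optimal signal-to-interference-plus-noise ratio (SINR) to the SDR value has order $M^{-1/2}$ for $q\le4$, $M^{-1}$ for $q=5,6$, and $M^{-2}$ for $q=7$. It is zero for $q\ge8$ and $M\ge3$. For the two-variable problem of multigroup multicasting, suppose that $M\ge7$ and that an SDR optimum sends at least a fixed share of every user's signal through each Alamouti branch. The orders are then $M^{-1/2}$, $M^{-2/3}$ and $M^{-1}$ for $q=2,3,4$, and for $q\ge5$ a feasible beamformer need not exist. For rank-$r$ beamforming, the order $M^{-1/r}$ survives exactly when $q\le2r$, and the ratio is positive for all $M$ exactly when $q\le r^2+r+1$.

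## I. Introduction

Amplify-and-forward (AF) relays can deliver energy as well as information. An energy receiver asks for a *lower* bound on its received power, whereas relay budgets and primary users impose *upper* bounds. Gaussian randomization handles upper bounds by scaling a sample down. When both kinds are present, a sample may have no feasible scaling.

Wu, So, Pan and Ma [1] consider $M$ users and $J$ upper bounds. They give the approximation quality $\Omega(1/(M\log J))$ for the beamformed (BF) AF scheme. For the BFA scheme they obtain $\Omega(1/(\sqrt M\log J))$ when there is one multicast group, or when the SDR solution is balanced between the two branches. Their Remark 1 suggests that the BF bound extends to one energy constraint. We show that this fails if the constraints must hold exactly. Our main purpose is to find what the Alamouti structure can guarantee in this setting. Table I gives the answer.

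**Table I.** Order of the worst-case ratio, with $q$ constraints of which at least one is of each kind. Zero entries assume $M\ge7$.

| $q$ | 2 | 3 | 4 | 5, 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|
| BF (for comparison) | $M^{-1}$ | $M^{-2}$ | 0 | 0 | 0 | 0 |
| BFA, two variables, fixed balance | $M^{-1/2}$ | $M^{-2/3}$ | $M^{-1}$ | 0 | 0 | 0 |
| BFA, one group | $M^{-1/2}$ | $M^{-1/2}$ | $M^{-1/2}$ | $M^{-1}$ | $M^{-2}$ | 0 |

Earlier work follows two lines. The first uses Gaussian sampling, in rank one [2], [3], rank two [4], [5] and general rank [6]. It treats many constraints, but approximates them. The closest result is that of He, Luo, Nie and Zhang [7]. They allow one indefinite constraint in a rank-one minimization problem, and show that further indefinite constraints can make the gap unbounded. The second line is exact rank reduction [8]–[10]. It preserves constraints exactly, but counts every user as a constraint, so the rank grows with $M$. Exactness in particular energy-harvesting multicast models is studied in [11].

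We combine the two lines. The rank is reduced by moving to the boundary of the semidefinite cone, as in [8]–[10], along a random direction that preserves only the power and energy constraints. The main work is to show that such a step rarely silences a given user. The matching examples place users on a net, an idea from [2].

Section II sets up the problems. Section III treats the two-variable problem and Section IV treats single-group multicasting. Section V concludes, and the proofs are in the Appendix.

We write $A\bullet X=\operatorname{Tr}(AX)$ for Hermitian matrices, $e_j$ for a standard basis vector, and $\zeta=e^{2\pi\mathrm i/3}$. The symbols $O(\cdot)$, $\Theta(\cdot)$ and $K$ hide constants that do not depend on $M$, the balance, the dimension or the data.

## II. System Model and the Design Problems

### A. The BF and BFA AF Schemes

In the distributed network of [1], source $m$ has power $P_m$ and channel $f_m$ to the relays. With BFA weights $w_1,w_2$, an antenna with channel $g$ receives from source $m$ the power

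$$P_m\Big(\Big|\sum_\ell g_\ell^*w_{1\ell}f_{m\ell}\Big|^2+\Big|\sum_\ell g_\ell^*w_{2\ell}f_{m\ell}^*\Big|^2\Big).\tag{1}$$

It also receives the forwarded noise $\sum_\ell\sigma_\ell^2|g_\ell|^2(|w_{1\ell}|^2+|w_{2\ell}|^2)$. The BF scheme has $w_2=0$. The MIMO relay gives analogous quadratic forms.

Users have one antenna. Primary users and energy receivers may have several, as in [12]. Their received power is the sum of (1) over sources and antennas. As in the interference constraints of [1], this sum omits forwarded noise.

### B. A Unified Design Problem

All the schemes have a relaxation of the form

$$\begin{aligned}\max_{X\succeq0}\quad&\theta(X)=\min_{1\le i\le M}\frac{A_i\bullet X}{C_i\bullet X+1}\\ \text{subject to}\quad&D_j\bullet X\le b_j,\quad j=1,\dots,J,\\&E_s\bullet X\ge b'_s,\quad s=1,\dots,R.\end{aligned}\tag{SDR}$$

The matrices are positive semidefinite and the thresholds are positive. Throughout, $J,R\ge1$ and $q=J+R$. We consider two design problems.

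1) *The rank-$r$ problem.* Each $A_i$ has rank one, and we require $\operatorname{rank}X\le r$. The BF scheme has $r=1$. For one group, the BFA scheme has $r=2$ [1, Section IV].

2) *The two-variable problem.* All matrices, including $X$, have two diagonal blocks, and each block of $A_i$ has rank one. We require $X=\operatorname{Diag}(w_1w_1^H,w_2w_2^H)$. This is Problem (R2BF) of [1] with energy constraints added. Following [1], the *balance* of $W=\operatorname{Diag}(W_1,W_2)$ is
$$\min_i\ \min_{t=1,2}\ \frac{A_i^{(t)}\bullet W_t}{A_i\bullet W},$$
where $A_i^{(t)}$ is block $t$ of $A_i$.

### C. Worst-Case Ratios

Consider instances with at most $M$ users in which (SDR) has an optimal solution of positive value. The *ratio* of an instance is the value of the design problem divided by the value of (SDR). It is zero if the design problem is infeasible.

For given $M,J,R$, let $\rho_r$ be the infimum of the ratio over rank-$r$ problems. Let $\rho_{1,1}(\omega)$ be the infimum over two-variable problems whose SDR has an optimal solution of balance at least $\omega$.

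## III. SDR Approximation Bounds for the Two-Variable Problem

We ask how many constraints the scheme can tolerate, and how much each one costs.

**Theorem 1.** *Let $M\ge7$ and $0<\omega\le1/2$. For every split $q=J+R$,*

$$\rho_{1,1}(\omega)=\begin{cases}\Theta\big(\max\{M^{-1},(\omega/M)^{1/2}\}\big),&q=2,\\ \Theta\big(\max\{M^{-2},(\omega/M)^{2/3}\}\big),&q=3,\\ \Theta(\omega/M),&q=4,\\ 0,&q\ge5.\end{cases}$$

*For $q\le4$, the upper bounds are attained in two-group networks of six distributed relays, with multi-antenna primary users and energy receivers.*

The exponents have a simple meaning. A user is silenced when two complex gains vanish, which is four real conditions. Together, $q$ constraints can impose $q-2$ homogeneous equations on the weights. In the worst case each equation makes one of the four conditions redundant, and this gives $M^{-2/(6-q)}$ for fixed $\omega$. The pattern stops at $q=5$, where the constraints can exclude rank-one blocks altogether.

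*Remark 1.* The lower bounds in Theorems 1–3 come from randomized rounding. Starting from an SDR optimum (of balance at least $\omega$ in Theorem 1), every trial is feasible almost surely. The best of $N$ trials attains the bound with probability at least $1-2^{-N}$. The constants come from a compactness argument and are not explicit.

## IV. Special Cases of Single-Group Multicasting

### A. The Rank-Two Problem

With one group, the two branches can be mixed freely, and more constraints can be tolerated.

**Theorem 2.** *For every split $q=J+R$,*

$$\rho_2=\begin{cases}\Theta(M^{-1/2}),&q=2,3,4,\\ \Theta(M^{-1}),&q=5,6,\\ \Theta(M^{-2}),&q=7,\\ 0,&q\ge8,\ M\ge3.\end{cases}$$

*The upper bounds are attained in single-group networks of three distributed relays, with multi-antenna primary users and energy receivers.*

Thus the third and fourth constraints cost only a constant factor, and so does the sixth. The first and last transitions have counterparts in every rank.

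**Theorem 3.** *Fix $r\ge1$, and let the constants depend on $r$.*

*a) If $q\le2r$, then $\rho_r=\Theta(M^{-1/r})$. If $q>2r$, then $\rho_r=O(M^{-2/(2r-1)})$.*

*b) If $q\le r^2+r+1$, then $\rho_r\ge c(r,\eta)M^{-2-\eta}$ for every $\eta>0$, where $c(r,\eta)>0$. If $q=r^2+r+1$, then $\rho_r=O(M^{-2})$, and this order is exact for $r=1,2$.*

*c) If $q>r^2+r+1$ and $M\ge r+1$, then $\rho_r=0$.*

*Remark 2.* The examples for Theorems 2 and 3 have no strictly feasible point, but the infima do not depend on this. Relaxing all thresholds slightly creates such a point. By compactness, both optimal values converge to the original ones as the slack tends to zero.

### B. One Single-Antenna Energy Receiver

We now return to the setting of [1, Remark 1], where every node has one antenna.

**Proposition 1.** *Consider single-group distributed networks with single-antenna nodes and $R=1$.*

*a) For every $\eta\in(0,1)$, there is a network with two relays, one user and three primary users whose BF ratio is positive but at most $2\eta^2$. Its SDR optimum is unique. The probability that one of $N$ Gaussian samples from that optimum can be scaled to feasibility is at most $N\eta^2$.*

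*b) The BFA ratio is at least $1/M$ for every $J$. With three relays and five primary users, it can be $O(1/M)$.*

*Both examples remain valid after loose total and per-relay power constraints are added.*

One energy receiver therefore destroys the BF guarantee. It also reduces the $M^{-1/2}$ guarantee of [1, Propositions 3 and 4] to order $M^{-1}$, but no further.

## V. Conclusions

We have determined, up to constants, the worst-case quality of the SDR for both forms of the BFA design problem under hard power and energy constraints. The results compare the best beamformer with the SDR value, and they do not restrict methods that may miss the energy targets. For $r\ge3$, the exact orders between the two thresholds of Theorem 3 remain open.

## Appendix

### A. Proof of the Lower Bounds in Theorems 1–3

Let $W$ be an SDR optimum and put $k=q-2$.

*Step 1: Making the problem homogeneous.* Every matrix $X$ below has its range inside that of $W$. A constraint with $D_j\bullet W=0$ then holds automatically, and we replace that $D_j$ by $E_1$. Rescale so that $D_j\bullet W=E_s\bullet W=1$ for all $j,s$. It suffices to achieve $D_j\bullet X\le1\le E_s\bullet X$.

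Let $Q_1,\dots,Q_k$ be the matrices $D_j-D_1$ $(j\ge2)$ and $E_s-E_1$ $(s\ge2)$, and let $Q_0=E_1-D_1$. Call $X\succeq0$ *admissible* if

$$Q_j\bullet X=0\ \ (1\le j\le k),\qquad Q_0\bullet X\ge0,\qquad E_1\bullet X>0.$$

Then $X/(E_1\bullet X)$ is feasible. Fix a user $i$, and put $A=A_i$ and $C=C_i+E_1$. Its SINR at this feasible point, divided by its SINR at $W$, is

$$Z(X)=\frac{A\bullet X}{A\bullet W}\cdot\frac{C\bullet W}{C\bullet X}.$$

We will construct an admissible $X$ of the required rank, bound $\Pr(Z\le\epsilon)$, and take a union bound over users.

*Step 2: Reducing to bounded rank.* We reweight Gaussian samples, using the calibration weights of survey sampling [13].

**Lemma 1.** *Let $p\ge1$, and suppose that $Q_j\bullet W=0$ for $0\le j\le k$. There are $n_0>2p$ and $K$, depending only on $k$ and $p$, and a random matrix $B$ with $n_0$ columns in the range of $W$, with the following properties. The matrix $X=BB^H$ satisfies $Q_j\bullet X=0$ for all $j$, and*

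$$\mathbb E\Big[\Big(\frac{a^HWa}{a^HXa}\cdot\frac{C\bullet X}{C\bullet W}\Big)^p\Big]\le K$$

*whenever $a^HWa>0$, $C\succeq0$ and $C\bullet W>0$. Also, $a^HXa>0$ almost surely for each such $a$.*

*Proof.* Draw $\xi_1,\dots,\xi_n$ independently from $\mathcal{CN}(0,W)$. The vectors $(\xi_s^HQ_j\xi_s)_j$ are centered. Express them in coordinates $z_s\in\mathbb R^m$, $m\le k+1$, with identity covariance. If $m=0$, take all the weights below to be one.

Each coordinate has the form $\sum_t\lambda_t(|g_t|^2-1)$, with independent $g_t\sim\mathcal{CN}(0,1)$ and $\sum_t\lambda_t^2=1$. Its fourth moment is $3+6\sum_t\lambda_t^4\le9$, so $\mathbb E\|z_s\|^4\le9m^2$.

Let $\bar z=\frac1n\sum_s z_s$ and $S=\frac1n\sum_s z_sz_s^T$. By Markov's inequality, the event

$$S\succeq I/2,\qquad\|\bar z\|\le n^{-1/3}/4,\qquad\max_s\|z_s\|\le n^{1/3}$$

fails with probability at most $36m^2/n+(16m+9m^2)n^{-1/3}$. Choose $n=n_0>2p$ so that this is at most $1/2$ for all $m\le k+1$, and condition on the event.

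The weights $\pi_s=1-z_s^TS^{-1}\bar z$ lie in $[1/2,3/2]$ and satisfy $\sum_s\pi_sz_s=0$. Let $B$ have columns $\sqrt{\pi_s/n}\,\xi_s$. Then $Q_j\bullet X=0$, and $\frac12\hat X\preceq X\preceq\frac32\hat X$ for $\hat X=\frac1n\sum_s\xi_s\xi_s^H$.

Before conditioning, $a^H\hat Xa/a^HWa$ is an average of $n$ independent unit exponentials. It has a finite negative moment of order $2p$. The quantity $C\bullet\hat X/C\bullet W$ is a convex combination of unit exponentials, so its moment of order $2p$ is bounded as well. Apply Cauchy–Schwarz. Conditioning costs at most a factor of two. ∎

*Step 3: Removing one column.* For $n\ge2$ and $0\le k<n^2-n$, define

$$\delta(n,k)=\begin{cases}2n-2,&k\le2n-4,\\ \max\{1,\ 2n-2-\lceil k/2\rceil\},&\text{otherwise.}\end{cases}$$

**Lemma 2.** *For any Hermitian $n\times n$ matrices $Q_0,\dots,Q_k$, there is a random singular $\Gamma\succeq0$ of trace $n$ such that*

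$$Q_j\bullet(\Gamma-I)=0\ \ (1\le j\le k),\qquad Q_0\bullet(\Gamma-I)\ge0,$$

*and, for every unit vector $u$ and every $\epsilon>0$,*

$$\Pr(u^H\Gamma u\le\epsilon)\le K\epsilon^{\delta(n,k)/2}.$$

*The constant $K$ depends only on $n$ and $k$.*

*Proof.* Write $\delta=\delta(n,k)$, and work in the real space of traceless Hermitian matrices. Choose a $k$-dimensional subspace $\mathcal Q$ containing the traceless parts of $Q_1,\dots,Q_k$. Its orthogonal complement $\mathcal L$ has dimension $n^2-1-k\ge n$.

For a unit vector $u$, define

$$\Lambda_u:\mathcal L\to u^\perp,\quad\Lambda_uY=(I-uu^H)Yu,\qquad T_u=\{ub^H+bu^H:b\perp u\}.$$

Since $(ub^H+bu^H)\bullet Y=2\operatorname{Re}(b^HYu)$, the real rank of $\Lambda_u$ is $2n-2-d(u)$, where $d(u)=\dim(\mathcal Q\cap T_u)$. Call $u$ *deficient* if this rank is less than $\delta$. Every nonzero $Q\in T_u$ has rank two and trace zero, contains $u$ in its range, and satisfies $u^HQu=0$.

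We claim that *some nonzero $Y_0\in\mathcal L$ has no deficient eigenvector for its largest or its smallest eigenvalue.* There are three cases.

(i) *Suppose $k\le2n-4$.* We use the following facts about a semialgebraic map [14, Sections 2.8 and 9.3]. It does not increase dimension. If its nonempty fibers have dimension at most $e$, its domain has dimension at most that of its image plus $e$. Equality holds if all these fibers have dimension $e$.

For $d\ge1$, let $V_d$ be the set of complex lines $[u]$ with $d(u)=d$, and suppose it is nonempty. The pairs $([u],Q)$ with $[u]\in V_d$, $Q\in\mathcal Q\cap T_u$ and $\|Q\|_F=1$ form a set of dimension $\dim V_d+d-1$. For fixed $Q$, the possible lines $[u]$ lie on a circle. The set of pairs therefore has dimension at most $k$, and $\dim V_d\le k-d+1$.

A matrix $Y\in\mathcal L$ has eigenvector $u$ exactly when $\Lambda_uY=0$. So the matrices with an eigenvector in $V_d$ form a set of dimension at most

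$$(k-d+1)+\dim\mathcal L-(2n-2-d)<\dim\mathcal L.$$

Almost every $Y_0\in\mathcal L$ thus has no deficient eigenvector at all.

(ii) *Suppose $\delta=2n-2-\lceil k/2\rceil$.* If $u,v$ are deficient and not parallel, then

$$\dim(T_u\cap T_v)\ge d(u)+d(v)-k\ge2.$$

Every matrix in this intersection is supported on the plane spanned by $u$ and $v$. On that plane it is orthogonal to $I$, $uu^H$ and $vv^H$. These three matrices are independent unless $u\perp v$, and the Hermitian matrices on a plane form a space of dimension four. Hence $u\perp v$.

(iii) *Suppose $\delta=1$.* The deficient vectors are the common eigenvectors of $\mathcal L$. Two of them are orthogonal unless they have the same eigenvalue for every $Y\in\mathcal L$.

In cases (ii) and (iii), there is therefore an orthonormal basis in which each functional $Y\mapsto u^HYu$, with $u$ deficient, agrees on $\mathcal L$ with a diagonal entry. The diagonal of a traceless matrix has $n-1$ degrees of freedom, and $\dim\mathcal L\ge n$. So some nonzero $Y_0\in\mathcal L$ has zero diagonal. Its extreme eigenvalues are nonzero, whereas $u^HY_0u=0$ for every deficient $u$. This proves the claim.

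Normalize $\|Y_0\|_F=1$. For nonzero traceless $Y$, put $\Gamma(Y)=I+Y/|\lambda_{\min}(Y)|$. This matrix is singular, positive semidefinite and of trace $n$. Let $s_\delta$ denote the $\delta$th largest singular value. The function

$$\min_{\pm}\ \min_{\|u\|=1}\ \max\{u^H\Gamma(\pm Y)u,\ s_\delta(\Lambda_u)\}\tag{2}$$

is continuous in the subspace and in $Y$. By the claim, it is positive at $(\mathcal L,Y_0)$. Hence there are $\eta\in(0,1/4)$ and a neighborhood of $\mathcal L$ such that every $\mathcal L'$ in the neighborhood contains a ball of radius $\eta$ on which (2) exceeds $\eta$ and $1/2\le\|Y\|_F\le2$. We may center it at the projection of $Y_0$ onto $\mathcal L'$.

For such an $\mathcal L'$, draw $Y$ uniformly from this ball. Output $\Gamma=\Gamma(\pm Y)$, choosing the sign so that $Q_0\bullet(\pm Y)\ge0$. Suppose that $u^H\Gamma u\le\epsilon<\eta$. Then $s_\delta(\Lambda_u)>\eta$, and $\Gamma^2\preceq n\Gamma$ gives

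$$\|\Lambda_uY\|\le2\|\Gamma u\|\le2\sqrt{n\epsilon}.$$

This confines $\delta$ orthonormal coordinates of $Y$ to fixed intervals of length $4\sqrt{n\epsilon}/\eta$. The probability is at most $K\epsilon^{\delta/2}$. Increasing $K$ covers $\epsilon\ge\eta$.

Finally, finitely many such neighborhoods cover the compact Grassmannian of subspaces. Use the first one that contains the given subspace, and take the largest of their constants. ∎

*Step 4: The rank-$r$ problem.* Let $k<r^2+r$, and start from Lemma 1 with moment order $r+1$. While $B$ has $n>r$ columns, apply Lemma 2 to the matrices $B^HQ_jB$. Factor $\Gamma=FF^H$, where $F$ has $n-1$ columns, and replace $B$ by $BF$.

This preserves the equalities and does not decrease $Q_0\bullet X$. It also keeps $E_1\bullet X>0$ almost surely, since $u^H\Gamma u>0$ almost surely for each fixed $u\neq0$. So $X$ stays admissible.

Write $A=aa^H$ and $u=B^Ha/\|B^Ha\|$. The step multiplies $A\bullet X$ by $u^H\Gamma u$, and multiplies $C\bullet X$ by at most $n$. Conditionally on the past, Lemma 2 bounds $\mathbb E(u^H\Gamma u)^{-p}$ for every $p<\delta(n,k)/2$. Suppose that $p>0$ satisfies

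$$2p\le\delta(r+1,k),\qquad 2p<\delta(n,k)\quad\text{for all }n\ge r+2.\tag{3}$$

Then $\mathbb EZ^{-p}\le K$ before the last step. Applying the tail bound of Lemma 2 in the last step gives $\Pr(Z\le\epsilon)\le K\epsilon^p$. With probability at least $1/2$, every user therefore has $Z>(2KM)^{-1/p}$.

Condition (3) holds in the following cases, which give all the lower bounds in Theorems 2 and 3:

- $p=r$, when $k\le2r-2$;
- $p=1$, when $r=2$ and $k=3,4$;
- $p=1/2$, when $(r,k)=(2,5)$ or $(1,1)$;
- any $p<1/2$, when $k<r^2+r$.

*Step 5: The two-variable problem.* Here $k\le2$. Apply Lemma 1 with $p=2$, and keep the two diagonal blocks $B_1B_1^H$ and $B_2B_2^H$ of $X$. Since the data are block diagonal, no inner product changes. Reduce each $B_t$ to two columns as in Step 4.

Define $Z_t$ like $Z$, but using only block $t$ of $A$, and let $U_t=\max\{1,1/Z_t\}$. Initially $\mathbb E[U_1U_2]\le K$ by Cauchy–Schwarz. Each step multiplies $U_1U_2$ by at most $n^2/(u^H\Gamma u)$. This factor has bounded conditional mean, because $\delta(n,k)\ge4$ for $n\ge3$. So $\mathbb E[U_1U_2]\le K$ still holds afterwards.

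For $x\in\mathbb R^3$, put

$$\Pi(x)=\begin{bmatrix}1+x_3&x_1-\mathrm ix_2\\x_1+\mathrm ix_2&1-x_3\end{bmatrix},\qquad X(x,y)=\operatorname{Diag}\big(B_1\Pi(x)B_1^H,\ B_2\Pi(y)B_2^H\big).$$

For unit $x$, the matrix $\Pi(x)$ has rank one and trace two. For each unit $u\in\mathbb C^2$, there is a unit $x^0$ with $u^H\Pi(x)u=\|x-x^0\|^2/2$ for all unit $x$.

The $k$ equalities are homogeneous linear equations in $(x,y)$. Adding equations if necessary, take their coefficient vectors to be the orthonormal columns of a $6\times k$ matrix with $3\times k$ blocks $G_1,G_2$. Rotate the columns to diagonalize $G_1^TG_1$, which also diagonalizes $G_2^TG_2=I-G_1^TG_1$. In suitable orthonormal coordinates on the two copies of $\mathbb R^3$, the equations become

$$\alpha_jx_j=\beta_jy_j,\qquad\alpha_j^2+\beta_j^2=1,\qquad j\le k.$$

For $j\le k$, set $(x_j,y_j)=(\beta_j,\alpha_j)\tau_j$. Draw these $\tau_j$, and the coordinates $x_j,y_j$ with $k<j\le2$, independently and uniformly from $[-1/2,1/2]$. Choose $x_3,y_3\ge0$ to make $x$ and $y$ unit vectors. Since $\max\{|\alpha_j|,|\beta_j|\}\ge2^{-1/2}$, any fixed $x^0,y^0$ satisfy

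$$\Pr\big(\|x-x^0\|\le s,\ \|y-y^0\|\le t\big)\le K\max\{s,t\}^k(st)^{2-k}.\tag{4}$$

One of $X(x,y)$ and $X(-x,-y)$ is admissible, because their average is admissible. Indeed, if both have $Q_0\bullet X\ge0$, one has $E_1\bullet X>0$. Otherwise one has $Q_0\bullet X>0$, which implies $E_1\bullet X>0$. We output an admissible one. This at most doubles the probability bounds below.

By symmetry, suppose that the user's signal share under $W$ is at least $1/2$ in block 1 and at least $\omega$ in block 2. The last step at most doubles $C\bullet X$, so

$$Z\ge\tfrac18Z_1\|x-x^0\|^2+\tfrac\omega4Z_2\|y-y^0\|^2.$$

Let $\epsilon\le1$ and $\epsilon'=\min\{1,\epsilon/\omega\}$, so that $\epsilon'\ge\epsilon$. The event $Z\le\epsilon$ implies $\|x-x^0\|^2\le8\epsilon U_1$ and $\|y-y^0\|^2\le4\epsilon'U_2$. Using (4) and taking expectations,

$$\Pr(Z\le\epsilon)\le K\epsilon^{1-k/2}\epsilon'\,\mathbb E[U_1U_2]\le K\epsilon^{1-k/2}\min\{1,\epsilon/\omega\}.$$

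For $k=0,1,2$, this is at most $1/(2M)$ when $\epsilon$ is a small constant times the corresponding expression in Theorem 1. A union bound completes the proof. ∎

### B. Proof of the Upper Bounds in Theorems 1–3

*Step 1: Forcing linear equations.* Let $\mathcal Q$ be a space of traceless Hermitian $n\times n$ matrices with $\dim\mathcal Q\le q-2$. Choose two families $Q_1,\dots,Q_J$ and $Q'_1,\dots,Q'_R$ of matrices of norm at most $1/2$. Let each family sum to zero, and let the two together span $\mathcal Q$. Impose

$$(I+Q_j)\bullet X\le n,\qquad(I+Q'_s)\bullet X\ge n.\tag{5}$$

Averaging each family gives $\operatorname{Tr}X=n$ and shows that every constraint is tight. So (5) says exactly that $\operatorname{Tr}X=n$ and $X\perp\mathcal Q$. The identity is feasible.

*Step 2: Theorems 2 and 3.* Take $n=r+1$ relays, one source with $f=(1,\dots,1)^T$, and unit source and noise powers. By (1), a multi-antenna node can have any positive semidefinite matrix, so (5) can be realized. A user with unit channel $a$ has SINR at most $a^HXa$, and has SINR $1/2$ at $X=I$.

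In each row of Table II, every singular feasible $X$ has a unit null vector that, up to a phase, is a standard basis vector or lies in the real subspace $\mathcal S$.

**Table II.** The examples, where $\dim_{\mathbb R}\mathcal S=\delta+1$.

| Row | Condition $X\perp\mathcal Q$ | $\dim\mathcal Q$ | $\mathcal S$ | $\delta$ |
|---|---|---|---|---|
| 1 | none | $0$ | $\mathbb R\times\mathbb C^r$ | $2r$ |
| 2 | $X_{12}$ real, $X_{1j}=0$ for $j\ge3$ | $2r-1$ | $\mathbb R^2\times\mathbb C^{r-1}$ | $2r-1$ |
| 3 | $r=2$ and $X$ real | $3$ | $\mathbb R^3$ | $2$ |
| 4 | diagonal except for a real $X_{12}=X_{21}$ | $r^2+r-1$ | $\mathbb R^2\times\{0\}$ | $1$ |
| 5 | diagonal | $r^2+r$ | not needed | – |

For row 2, either $X_{11}=0$ and $e_1$ is a null vector, or $Xu=0$ gives $u_1=-(X_{12}/X_{11})u_2$. The other rows are immediate.

For rows 1–4, we may assume $M\ge2n$. Place $n$ users at the standard basis vectors. Place the others on a net of the unit sphere of $\mathcal S$ with covering radius $O(M^{-1/\delta})$. If $Xu=0$, then $a^HXa\le n\|a-u\|^2$. So every feasible $X$ of rank at most $r$ leaves some user with SINR $O(M^{-2/\delta})$. In row 5, one of the $n$ basis users has SINR zero. This proves all the upper bounds in Theorems 2 and 3.

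*Step 3: Theorem 1 for $q\le4$.* Use two blocks of size two, and (5) with $n=4$. Let $\mathcal Q$ act on the first block as in row 1, 4 or 5 with $r=1$, for $q=2,3,4$ respectively. For now take $C_i=0$.

Introduce four *anchor* users with signal matrices

$$\operatorname{Diag}\big((1-\omega)e_se_s^H,\ \omega e_se_s^H\big),\qquad\operatorname{Diag}\big(\omega e_se_s^H,\ (1-\omega)e_se_s^H\big),\qquad s=1,2.$$

Add the users $\operatorname{Diag}((1-\omega)aa^H,\omega bb^H)$, where $a$ and $b$ range over sets of $m_1$ and $m_2$ unit vectors. The anchor matrices sum to $I$, so the SDR value is at most one. It is attained at $X=I$, whose balance is $\omega$.

Put $M'=M-5$ and require $m_1m_2\le M'$. Choose the $b$'s on the net of row 1. Choose the $a$'s on the net of row 1 for $q=2$, on that of row 4 for $q=3$, and equal to $e_1,e_2$ for $q=4$. When both blocks of $X$ are singular, some user's signal is respectively

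$$O(m_1^{-1}+\omega/m_2),\qquad O(m_1^{-2}+\omega/m_2),\qquad O(\omega/m_2).$$

In the first case take $m_2=\max\{1,\lfloor(\omega M')^{1/2}\rfloor\}$, and in the second take $m_2=\max\{1,\lfloor(\omega M'^2)^{1/3}\rfloor\}$. In both, take $m_1=\lfloor M'/m_2\rfloor$. In the third, take $m_2=\lfloor M'/2\rfloor$. These choices give the stated bounds.

*Step 4: Realizing Step 3 by relay channels.* Index six relays by $(c,\ell)\in\{1,2\}\times\{0,1,2\}$. Let $f_{1,c\ell}=1$, $f_{2,c\ell}=\zeta^\ell$, $P_1=1$ and $P_2=1/2$, with unit noise powers.

For each $c$, a *guard antenna* has channel one from the three relays with index $c$ and zero from the others. By (1), both guards receive zero power exactly when

$$w_{1,c\ell}=x_c\zeta^\ell/\sqrt3,\qquad w_{2,c\ell}=y_c\zeta^{-\ell}/\sqrt3\tag{6}$$

for some $x,y\in\mathbb C^2$. An antenna of *type* $(a,b)$ has channel $g_{c\ell}=(a_c\zeta^\ell+b_c\zeta^{-\ell})/\sqrt3$. Under (6), it receives:

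- power $|a^Hx|^2+|b^Hy|^2$ from source 1;
- power $\frac12(|b^Hx|^2+|a^Hy|^2)$ from source 2;
- forwarded noise $\frac13\sum_c(|a_c|^2+|b_c|^2)(|x_c|^2+|y_c|^2)$.

To realize the matrix $\operatorname{Diag}(I+Q,I)$, use antennas of types $(a,0)$ and $(0,b)$ with

$$\sum aa^H=\tfrac23I+\tfrac43Q,\qquad\sum bb^H=\tfrac23I-\tfrac23Q.$$

Give every primary user the two guard antennas as well. Apart from the guards, the physical constraint matrices are affine in $Q$, so the power and energy families have the same average. Averaging therefore forces zero guard power, also in the SDR. The feasible set is thus exactly that of Step 3.

A user of Step 3 with matrix $\operatorname{Diag}(aa^H,bb^H)$ joins group 1 with type $(a,b)/3$. Group 2 has one user, of type $(e_1,e_1)/\sqrt2$. At $X=I$, all group-1 users have SINR $6/61$. The group-2 user has SINR $3/16$ and equal shares in the two branches.

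For every feasible $X$, the anchors' numerators sum to $4/9$ and their denominators sum to $4\cdot61/54$. Some anchor therefore has SINR at most $6/61$. Hence $I$ is still optimal, with balance $\omega$, and the signal bounds of Step 3 apply.

*Step 5: Theorem 1 for $q\ge5$.* Let $\mathcal Q$ consist of all traceless Hermitian matrices on the first block, so that $\dim\mathcal Q=3\le q-2$. Put $S=\operatorname{Diag}(I_2,-I_2)$. In (5), replace $I+Q'_s$ by $I+Q'_s+\eta S$ for a small $\eta>0$. With the four anchors and $C_i=0$, the identity is again optimal and has balance $\omega$.

For feasible $X=\operatorname{Diag}(X_1,X_2)$, averaging gives

$$0\le4-\operatorname{Tr}X\le\eta(\operatorname{Tr}X_1-\operatorname{Tr}X_2).$$

Thus $X_1\ne0$. The individual constraints then give $Q_j\bullet X\le\eta\operatorname{Tr}X_1$ and $Q'_s\bullet X\ge-\eta\operatorname{Tr}X_1$. Each family sums to zero, so all these inner products have modulus at most $q\eta\operatorname{Tr}X_1$. The families span $\mathcal Q$, so $X_1/\operatorname{Tr}X_1\to I_2/2$ uniformly as $\eta\to0$. For small $\eta$, every feasible $X_1$ has rank two, and the design problem is infeasible. ∎

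### C. Proof of Proposition 1

In both examples, take $f=(1,\dots,1)^T$ and unit source and noise powers. The feasible sets are bounded, so loose power constraints change nothing.

*a)* Write $w=(v_1,v_2)^T$, give the user the channel $e_2$, and impose

$$|v_1|^2\ge1,\qquad|v_1+\eta\zeta^jv_2|^2\le1+\eta^2,\quad j=0,1,2.$$

In the SDR, averaging gives $X_{11}+\eta^2X_{22}\le1+\eta^2$. Hence $X_{22}\le1$, and equality forces $X=I$. This is the unique optimum, with value $1/2$.

For a feasible $w$, some $j$ has $2\operatorname{Re}(\zeta^jv_1^*v_2)\ge|v_1||v_2|$. It follows that $|v_2|\le\eta$, so the ratio is at most $2\eta^2$. It is positive because $(1,\eta/3)^T$ is feasible. A sample $\xi\sim\mathcal{CN}(0,I)$ can be scaled to feasibility only if $|\xi_2|\le\eta|\xi_1|$, which has probability $\eta^2/(1+\eta^2)$.

*b)* Ball's complex plank theorem [15] implies the following. For any $v_1,\dots,v_M$ in a complex Hilbert space, some $z$ with $\|z\|\le1$ satisfies $|v_i^Hz|^2\ge\|v_i\|^2/M$ for all $i$.

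Write $W=FF^H$, $E_1=hh^H$, $A_i=a_ia_i^H$ and $e=F^Hh/\|F^Hh\|$. Apply the theorem in $e^\perp$ to the projections of the vectors $F^Ha_i$, and set $X=F(ee^H+zz^H)F^H$. Then

$$X\preceq W,\qquad E_1\bullet X=E_1\bullet W,\qquad A_i\bullet X\ge A_i\bullet W/M.$$

So $X$ is feasible, has rank at most two, and satisfies $\theta(X)\ge\theta(W)/M$.

For the example, let $h_1,\dots,h_5$ be the unit vertices of a centered regular simplex in $\mathbb C^2\cong\mathbb R^4$. They satisfy

$$\sum_jh_j=0,\qquad\sum_jh_jh_j^H=\tfrac52I,\qquad\max_j\operatorname{Re}(h_j^Hb)\ge\|b\|/4\quad\text{for all }b.$$

Give the energy receiver the channel $e_1$ and threshold one. Give the primary users the channels $(1,\eta h_j)$ and threshold $1+\eta^2$, where $\eta=M^{-1/2}$. Give the users the channels $(0,a)$, with $a$ on the net of row 1 for $r=1$. The identity is feasible and has value $1/2$.

Write a feasible matrix as $X=\begin{bmatrix}x&b^H\\b&X'\end{bmatrix}$, where $x\ge1$. Averaging the primary constraints gives $\operatorname{Tr}X'\le2$. Individually they give $\operatorname{Re}(h_j^Hb)\le\eta/2$, so $\|b\|\le2\eta$. If $\operatorname{rank}X\le2$, the Schur complement $X'-bb^H/x$ is singular. A user near its null vector then has signal

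$$a^HX'a\le O(1/M)+4\eta^2=O(1/M).\qquad∎$$

## References

[1] S. X. Wu, A. M.-C. So, J. Pan and W.-K. Ma, "Semidefinite relaxation and approximation analysis of a beamformed Alamouti scheme for relay beamforming networks," arXiv:1603.05680, version of March 2016.

[2] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, vol. 18, 2007.

[3] T.-H. Chang, Z.-Q. Luo and C.-Y. Chi, "Approximation bounds for semidefinite relaxation of max-min-fair multicast transmit beamforming problem," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[4] S. X. Wu, W.-K. Ma and A. M.-C. So, "Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[5] S. Ji, S. X. Wu, A. M.-C. So and W.-K. Ma, "Multi-group multicast beamforming in cognitive radio networks via rank-two transmit beamformed Alamouti space-time coding," in *Proc. IEEE ICASSP*, 2013.

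[6] A. M.-C. So, Y. Ye and J. Zhang, "A unified theorem on SDP rank reduction," *Math. Oper. Res.*, vol. 33, 2008.

[7] S. He, Z.-Q. Luo, J. Nie and S. Zhang, "Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization," *SIAM J. Optim.*, vol. 19, 2008.

[8] A. I. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, 1995.

[9] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[10] Y. Huang and S. Zhang, "Complex matrix decomposition and quadratic programming," *Math. Oper. Res.*, vol. 32, 2007.

[11] M. R. A. Khandaker and K.-K. Wong, "SWIPT in MISO multicasting systems," *IEEE Wireless Commun. Lett.*, vol. 3, 2014.

[12] R. Zhang and C. K. Ho, "MIMO broadcasting for simultaneous wireless information and power transfer," *IEEE Trans. Wireless Commun.*, vol. 12, 2013.

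[13] J.-C. Deville and C.-E. Särndal, "Calibration estimators in survey sampling," *J. Amer. Statist. Assoc.*, vol. 87, 1992.

[14] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[15] K. Ball, "The complex plank problem," *Bull. London Math. Soc.*, vol. 33, 2001.
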